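# Optimizing Many Points of the Top-k Curve at Once: An Entropy Law for Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier trained for one cutoff of the top-$k$ curve is often deployed at another. We determine what it costs for one ranking to serve a whole family $\mathcal A$ of rank metrics. The cost is the regret ratio: the factor by which the regret of the training problem can be amplified in the worst metric of $\mathcal A$. For a single bounded loss, the best ratio is exactly the Shtarkov sum of $\mathcal A$. For the first $K$ cutoffs this equals $K$, and the partial area under the top-$k$ curve (AUTKC) attains it. A sequence of binary classification problems does exponentially better. For every family, its optimal ratio is $\mathsf H\pm O(1+\mathsf H^{3/4})$, where $\mathsf H$ is an explicit entropy of $\mathcal A$. The lower bound covers all adaptive randomized reductions. Ratio $(1+\varepsilon)\mathsf H+O_\varepsilon(1)$ is attained with a per-example cost polylogarithmic in the number of classes. In particular, the first $K$ cutoffs cost $\log_2K+O(1)$, whereas AUTKC at all values of $K$, reciprocal rank and DCG together cost an absolute constant.

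## 1 Introduction

Top-$k$ error is the usual measure for classification with many overlapping classes. Its cutoff is fixed during training, although the cutoff that matters is often decided after deployment. Wang et al. [1] identify this limitation and answer it with AUTKC, the average of the top-$k$ errors over $k\le K$. They show that a Bayes optimal score for AUTKC orders the $K$ likeliest labels correctly. It is therefore optimal at every $k\le K$.

A trained model is not exactly optimal, and an AUTKC regret of $r$ only guarantees regret $Kr$ at a given cutoff. This leaves a quantitative question.

**(Q)** *How much regret is lost by not knowing which metric will be used?*

In Sec. 3.2 we show that no bounded loss, convex or not, improves on the factor $K$. We then turn to reductions, which train binary classifiers one after another and assemble a ranking from their answers. For top-1 error, Beygelzimer, Langford and Ravikumar [2] showed that such reductions lose only a constant factor. For a family of metrics there are two challenges. **(C1)** A lower bound must rule out binary problems that serve many cutoffs at once. **(C2)** An upper bound must sort with adversarial errors without paying for the depth of the sort. We address these in Sec. 5 and Sec. 6.

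The contributions are as follows.

- **Limit of single losses.** We compute the best ratio of a bounded loss for every family. AUTKC is an optimal loss for the curve.
- **Entropy law.** We determine the best ratio of a reduction for every family, including the leading constant.
- **Curve versus area.** The first $K$ points of the curve cost $\log_2K$, up to an additive 3. All of its partial areas together cost $O(1)$.

## 2 Related Work

### 2.1 Top-k Optimization

Consistency of top-$k$ surrogates is studied in [3], [4], [5]. Regret bounds for logistic and related losses appear in [6]. The logistic loss serves all cutoffs, but through a square root of its regret. The objectives in [1] and [7] average over cutoffs with fixed weights.

Compared with these works, we ask for a linear regret bound at the worst metric of a family, and we find its optimal constant.

### 2.2 Reductions to Binary Classification

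The regret ratio used here comes from [2], as does the idea of training each comparison on the examples that earlier classifiers route to it. For top-1 error on $C$ classes, [2] obtains ratio $5.5$ with $O(\log C)$ computation, and a lower bound of $2$ for large $C$. Ailon and Mohri [8] reduce the ranking of instances to classification by QuickSort. Probabilistic label trees have square-root regret bounds for precision at $k$ [9], and tree models can be calibrated under beam search [10].

None of these results determines the price of serving several metrics with one ranking of the labels.

### 2.3 Sorting and Selection

With correct comparisons, the cost of selecting several order statistics is governed by the entropy of the gaps between them [11], [12]. Our law can be viewed as a counterpart for regret. Random comparisons between positions $i$ and $j$ at rate $1/|i-j|$ are analyzed, without errors, in [13]. One of our gadgets follows the recursive layout of superconcentrators [14]. We also use the classical zero-one principle, and the averaging of a potential over time that is standard in online learning.

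Unlike multiple selection, our setting allows adversarial answers, arbitrary weighted questions and metrics that mix cutoffs.

## 3 Preliminaries

### 3.1 Positional Metrics

Let $\mathcal D$ be a distribution on $\mathcal X\times[C]$, with $C\ge2$ and $\eta(x)_y=\mathbb P[y\mid x]$. A ranker gives each $x$ a bijection $\pi_x$ from positions to labels. Write $q_i=\eta(x)_{\pi_x(i)}$ and $q(I)=\sum_{i\in I}q_i$. Let $q^\downarrow$ be the decreasing rearrangement of $q$.

A *metric* is a vector $1=a_1\ge\dots\ge a_C=0$, where $a_i$ is the gain when the true label has position $i$. Its regret is
$$\mathrm{Reg}_a(\pi)=\mathbb E_x\langle a,q^\downarrow-q\rangle\in[0,1].$$
Top-$k$ accuracy has $a_i=\mathbf 1[i\le k]$, and AUTKC has $a_i=(1-\frac{i-1}K)_+$. Reciprocal rank and DCG are metrics after an affine rescaling. For $K<C$, let $\mathcal T_K$ be the family of top-$k$ metrics with $k\le K$.

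We use the notation
$$\Delta_k(q)=\sum_{i\le k}(q^\downarrow_i-q_i),\qquad d(q)=\tfrac12\|q-q^\downarrow\|_1 .$$
Summation by parts gives $\langle a,q^\downarrow-q\rangle=\sum_k(a_k-a_{k+1})\Delta_k(q)$.

### 3.2 Motivation

Consider a loss $L(s,y)\in[0,1]$ on an arbitrary set of predictions $s$, with a possibly random map from predictions to rankings. It has *ratio $\rho$* for a nonempty family $\mathcal A$ if, for every distribution and predictor, the regret in each $a\in\mathcal A$ is at most $\rho$ times the excess $L$-risk. Define
$$\gamma_k=\sup_{a\in\mathcal A}(a_k-a_{k+1}),\qquad \mathsf{Sh}(\mathcal A)=\sum_{k<C}\gamma_k .$$
This is the Shtarkov sum [17] of $\mathcal A$, when each metric is viewed as a distribution over cutoffs.

**Theorem 1.** *The least ratio of a $[0,1]$-valued loss for $\mathcal A$ is $\mathsf{Sh}(\mathcal A)$. For $\mathcal T_K$ it equals $K$ and is attained by the AUTKC loss.*

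See Appendix A for the proof. To improve on AUTKC, one must therefore go beyond minimizing one bounded loss.

### 3.3 Reductions and Their Regret Ratio

A *question* gives each $x$ a vector $g_x\in\mathbb R^C$. It turns an example $(x,y)$ into a binary example with target $\operatorname{sign}g_x(y)$ and importance weight $|g_x(y)|$. A learner answers with a classifier $h:\mathcal X\to\{\pm1\}$. The weight of the question and the weighted zero-one regret of the answer are
$$\mathbb E|g_x(y)|\qquad\text{and}\qquad \mathbb E_x\big(-h(x)\langle g_x,\eta(x)\rangle\big)_+ .$$

**Definition 1 (Reduction).** A reduction poses a bounded number of questions in sequence and may toss finitely many coins. Each $g_x$, and the final ranking $\pi_x$, is determined by the coins tossed so far and the earlier answers at $x$. The learner is arbitrary. It may know $\mathcal D$ and the whole past, but not future coins.

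Let $R$ and $W$ be the total regret and total weight, in expectation over the coins. Then $R/W$ is the average binary regret of [2], with $0/0=0$.

**Definition 2 (Regret ratio).** A reduction has ratio $\rho$ for $\mathcal A$ if
$$\sup_{a\in\mathcal A}\mathbb E\,\mathrm{Reg}_a(\pi)\le\rho\,R/W$$
for every $\mathcal D$ and every learner. The infimum of these ratios over all reductions is $\rho^*(\mathcal A)$.

### 3.4 The Entropy of a Family

A *dyadic interval* is a set of integers $((u-1)2^s,u2^s]$ with $u\ge1$ and $s\ge0$. For an interval $I$ of positions, put
$$\beta(I)=\sup_{a\in\mathcal A}(a_{\min I}-a_{\max I}).$$
This is the most that any metric in $\mathcal A$ can change when the true label moves within $I$.

**Definition 3 (Entropy).**
$$\mathsf H(\mathcal A)=\max_{n\le C}\ \frac1n\sum_{\text{dyadic }I\subseteq[n]}|I|\,\beta(I).$$

**Proposition 1.**

1. *Every family satisfies $\mathsf H\le\log_2\mathsf{Sh}+3$.*
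2. *If every $a\in\mathcal A$ is a convex sequence, then $\mathsf H<4$.*
3. *Let $\mathcal A$ consist of the top-$k$ metrics with $k\in E$. Cutting $[n]$ after each $k\in E$ gives pieces of lengths $g_j$. Put $h_n=\sum_j\frac{g_j}n\log_2\frac n{g_j}$. Then $|\mathsf H-\max_{n\le C}h_n|\le5$.*

See Appendix B for the proof.

## 4 Main Results and Roadmap

**Theorem 2 (Entropy law).** *There is an absolute constant $c$ such that, for every $C$ and every family $\mathcal A$ with entropy $\mathsf H$,*
$$\mathsf H-3\sqrt{\mathsf H}\ \le\ \rho^*(\mathcal A)\ \le\ \mathsf H+c\,(1+\mathsf H)^{3/4}.$$
*Moreover, for each $\varepsilon\in\{\frac18,\frac1{16},\dots\}$ there is a reduction with ratio at most $(1+c\varepsilon)\mathsf H+c\varepsilon^{-3}$. It uses $O(2^{1/\varepsilon^2}\log^3C)$ classifier evaluations per training example and per predicted position.*

For the curve itself, the error term is bounded.

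**Theorem 3 (The top-$k$ curve).** *For all $1\le K<C$,*
$$\lfloor\log_2(K+1)\rfloor\le\rho^*(\mathcal T_K)\le\log_2K+3 .$$

Table 1 combines these theorems with Theorem 1 and Proposition 1.

**Table 1.** Optimal ratios. All implied constants are absolute.

| Family | One bounded loss | Reduction |
|---|---|---|
| Cutoffs $1,\dots,K$ | $K$ | $\log_2K+O(1)$ |
| Cutoffs $b,2b,\dots,mb$ | $m$ | $(1+o(1))\log_2m$ |
| Cutoffs $1,2,4,\dots,2^{m-1}$ | $m$ | $O(1)$ |
| AUTKC for every $K<C$ | $\sum_{k<C}1/k$ | $O(1)$ |

**Remark 1.** The constant in the last row also covers all convex metrics, including reciprocal rank and DCG. Thus the hyperparameter $K$ of AUTKC need not be chosen before training. By Theorem 3, the same is false for the cutoff $k$.

**Remark 2.** Binary zero-one regret is at most hinge regret [18]. The upper bounds therefore also hold when $R$ measures weighted hinge regret.

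Sec. 5 gives the lower bounds and Sec. 6 constructs the reductions.

## 5 Lower Bound for Arbitrary Reductions

This section handles **(C1)**. For a dyadic interval $I$ with $|I|\ge2$, let $\chi_I$ be $+1$ on its left half, $-1$ on its right half and $0$ elsewhere. Put $\tau(I)=2\sup_{a\in\mathcal A}\langle a,\chi_I\rangle$.

**Proposition 2.** *For every $n\le C$,*
$$\rho^*(\mathcal A)\ge\frac1n\sum_{\text{dyadic }I\subseteq[n],\ |I|\ge2}\tau(I).$$

*Proof Sketch.* Perturb the uniform distribution on $n$ labels by all the $\chi_I$, at widely separated scales. A question is decided by the first perturbation that it detects. Reversing that perturbation and dropping the finer ones falsifies only the questions it decided. Each interval therefore needs its own share of the total weight.

Appendix C gives the proof and derives the lower bounds of Theorems 2 and 3.

## 6 Construction of Optimal Reductions

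This section handles **(C2)**. We work at one fixed $x$, where the answers are arbitrary but cannot depend on future coins. Here $R$ and $W$ denote the regret and weight at that $x$, and expectations are over the coins.

A *gate* on positions $i<j$ with weight $\omega$ asks the question
$$g(y)=\omega\big(\mathbf 1[y\text{ is at position }j]-\mathbf 1[y\text{ is at position }i]\big),$$
and swaps the two labels if the answer is $+1$. It adds $\omega(q_i+q_j)$ to the total weight. Its regret is $\omega|q_i-q_j|$ if it leaves the pair misordered, and zero otherwise. A *layer* is a set of gates on disjoint pairs.

### 6.1 From Certificates to Reductions

For a symmetric nonnegative matrix $w$ with zero diagonal, define
$$V_w(q)=\sum_{i<j}w_{ij}(q_j-q_i)_+ .$$
We regard $w$ as a certificate for any regret that $V_w$ dominates. The next lemma turns a certificate into a reduction at essentially the cost of its row sums.

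**Lemma 1.** *Let $w$ be an $n\times n$ matrix as above, with row sums at most $\kappa$. Let $\psi_1\le\dots\le\psi_n$ have range $\Psi>0$ and satisfy $\sum_{j:w_{ij}>0}w_{ij}/|\psi_i-\psi_j|\le\frac23$ for all $i$. There is a procedure with $O((1+\Psi)\log n)$ layers whose output $q$ satisfies*
$$\mathbb E\,V_w(q)\le R,\qquad W\le(\kappa+\tfrac13)\|q\|_1 .$$

### 6.2 Certificates for Many Cutoffs

We identify a set $S\subseteq[n]$ with its indicator vector. The following inequality is the source of the sharp constant.

**Lemma 2.** *Let $w_{ij}=\phi(|i-j|)$, where $\phi\ge0$ is nonincreasing and finitely supported on the positive integers. If $d(S)=t$, then*
$$V_w(S)\ge\sum_{u\ge1}\phi(u)\min(u,2t-u)_+ .$$

Lemmas 1 and 2 give the upper bound of Theorem 3. For general families we need a procedure that splits an interval into parts.

Let $n\ge2$ be a power of two. An *equal partition* of $[n]$ consists of $m$ intervals of the same length. The *doubling partition* is $\{1\},\{2\},(2,4],\dots,(n/2,n]$. For a partition $\mathcal P$, let $q^{\mathcal P}$ be $q$ sorted within each part. We call $d(q^{\mathcal P})$ the *error* of the split.

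**Lemma 3 (Splitters).** *There is an absolute constant $c_0$ such that each of these partitions has a procedure whose output satisfies $\mathbb E\,d(q^{\mathcal P})\le R$, with the following costs.*

- *Equal partition: $W\le(\log_2m+c_0)\|q\|_1$ and $O(m\log^2n)$ layers.*
- *Doubling partition: $W\le c_0\|q\|_1$ and $O(\log^3n)$ layers.*

See Appendix D for the proofs of all three lemmas.

### 6.3 The Reduction for a General Family

Let $\nu=\varepsilon^{-2}$. Add dummy labels of probability zero to reach the next power of two, $N$, and set $a_i=0$ for $i>C$. The guarantees below concern the padded ranking. Deleting the dummies can only raise its gain.

**Step 1.** Run the doubling splitter on $[N]$, with all weights multiplied by $\nu$.

**Step 2.** Split each part $B$ with $|B|>1$ into $\min(|B|,1/\varepsilon)$ equal parts, again with weights multiplied by $\nu$. Call the resulting intervals *slabs*. Let $Z^-$ be the slab preceding $Z$.

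**Step 3.** Process each slab $Z$ recursively, starting with $I=Z$. If $|I|=1$, stop. Otherwise ask the *guard question*
$$g(y)=\frac{\beta(I)}{\varepsilon}\Big(\mathbf 1[y\text{ is in }I]-(1+\varepsilon)\frac{|I|}{|Z^-|}\mathbf 1[y\text{ is in }Z^-]\Big).$$

- If the answer is $+1$, *freeze* $I$. Its order is final, and all later questions inside $I$ are zero at this $x$.
- Otherwise split $I$ into $\min(|I|,2^\nu)$ equal parts, with weights multiplied by $\beta(I)$, and process each part.

The factor $\beta(I)$ matches the harm that an error inside $I$ can do. The guards stop a learner from steering likely labels into heavily weighted intervals, which would inflate $W$ and make $R/W$ misleadingly small. Appendix E shows that this reduction attains the upper bound of Theorem 2.

## 7 Conclusion

The price of not knowing the metric is the Shtarkov sum for one bounded loss, and the entropy for a sequence of binary problems. This gives AUTKC two precise justifications. It is an optimal single loss for the curve, and all of its versions can be served together at constant cost.

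The results concern regret transfer, as in [2]. They do not bound the number of samples that the binary problems require. The constants in Theorem 2 are large, the reduction of Theorem 3 has $O(C\log C)$ layers, and we report no experiments. The true order of the error term in Theorem 2 remains open.

## References

[1] Z. Wang, Q. Xu, Z. Yang, Y. He, X. Cao, Q. Huang. Optimizing partial area under the top-k curve: theory and practice. arXiv:2209.01398.

[2] A. Beygelzimer, J. Langford, P. Ravikumar. Error-correcting tournaments. arXiv:0902.3176.

[3] M. Lapin, M. Hein, B. Schiele. Loss functions for top-k error: analysis and insights. CVPR, 2016.

[4] F. Yang, S. Koyejo. On the consistency of top-k surrogate losses. ICML, 2020.

[5] J. Finocchiaro, R. Frongillo, E. Goodwill, A. Thilagar. Consistent polyhedral surrogates for top-k classification and variants. ICML, 2022.

[6] C. Cortes, A. Mao, C. Mohri, M. Mohri, Y. Zhong. Cardinality-aware set prediction and top-k classification. arXiv:2407.07140.

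[7] F. Petersen et al. Differentiable top-k classification learning. arXiv:2206.07290.

[8] N. Ailon, M. Mohri. An efficient reduction of ranking to classification. arXiv:0710.2889.

[9] M. Wydmuch et al. A no-regret generalization of hierarchical softmax to extreme multi-label classification. arXiv:1810.11671.

[10] J. Zhuo et al. Learning optimal tree models under beam search. arXiv:2006.15408.

[11] D. Dobkin, J. I. Munro. Optimal time minimal space selection algorithms. J. ACM, 1981.

[12] K. Kaligosi, K. Mehlhorn, J. I. Munro, P. Sanders. Towards optimal multiple selection. ICALP, 2005.

[13] S. Olesker-Taylor. A randomised approach to distributed sorting. arXiv:2502.05082.

[14] N. Pippenger. Superconcentrators. SIAM J. Comput., 1977.

[15] M. Ajtai, J. Komlós, E. Szemerédi. An $O(n\log n)$ sorting network. STOC, 1983.

[16] J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. J. Res. Nat. Bur. Standards, 1965.

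[17] Y. Shtarkov. Universal sequential coding of single messages. Probl. Inf. Transm., 1987.

[18] T. Zhang. Statistical behavior and consistency of classification methods based on convex risk minimization. Ann. Statist., 2004.

## Appendix A: Single Losses (Proof of Thm. 1)

Consider the loss that averages the top-$k$ errors with weights $\gamma_k/\mathsf{Sh}$. Its conditional regret is $\sum_k\gamma_k\Delta_k/\mathsf{Sh}$, so it has ratio $\mathsf{Sh}$. For $\mathcal T_K$ it is the AUTKC loss.

Conversely, let $L$ have ratio $\rho$. Take a single instance, fix $b_1>\dots>b_{C-1}>0$, and put $p(z)=(b_1,\dots,b_{C-1},z)$. Both regrets are homogeneous in $p$, so we need not normalize. Define
$$f_s(z)=\langle p(z),L(s,\cdot)\rangle,\qquad G(z)=\inf_sf_s(z).$$
Each $f_s$ is affine with slope in $[0,1]$. Hence $G$ is concave with slopes in $[0,1]$.

Fix $k$ and $s$, and let $\alpha$ be the probability that $s$ places label $C$ in the top $k$. For small $\delta>0$, the expected top-$k$ regret is at least $\alpha\delta$ at $z=b_k-\delta$, and at least $(1-\alpha)\delta$ at $z=b_k+\delta$. Adding the two ratio inequalities gives
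$$\gamma_k\delta\le\rho\big(2f_s(b_k)-G(b_k-\delta)-G(b_k+\delta)\big).$$
Take the infimum over $s$, divide by $\delta$, and let $\delta\to0$. This shows that $\gamma_k$ is at most $\rho$ times the drop in the slope of $G$ at $b_k$. The drops sum to at most $1$, so $\mathsf{Sh}\le\rho$. ∎

## Appendix B: Values of the Entropy (Proof of Prop. 1)

Fix $n$ and write $\Sigma=\sum_{\text{dyadic }I\subseteq[n]}|I|\beta(I)$.

**Part 1.** The intervals of length $2^s$ are disjoint, so they contribute at most $\min(n,2^s\mathsf{Sh})$. The lengths $2^s\le n/\mathsf{Sh}$ contribute at most $2n$ in total. There are at most $\log_2\mathsf{Sh}+1$ other lengths.

**Part 2.** Convexity gives $a_i-a_j\le\frac{j-i}{j-1}$ for $i<j$. So the $u$-th dyadic interval of any length has $\beta\le1/u$. It lies in $[n]$ only if its length is at most $n/u$. Hence $\Sigma\le\sum_u2n/u^2<4n$.

**Part 3.** Here $\Sigma=\sum_{i\le n}M_i$, where $M_i$ counts the dyadic intervals in $[n]$ that contain $i$ and are not contained in its piece.

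Consider a piece of length $g$. Intervals longer than $g$ add at most $\log_2(n/g)+1$ to each $M_i$. For each remaining length, at most two intervals meet the piece without lying in it. Together these add at most $4g$ over the piece. Thus $\Sigma\le n(h_n+5)$.

For the other direction, let $n_i$ be the length of the maximal dyadic interval in $[n]$ containing $i$. Then $M_i\ge\log_2(n_i/g)$. The average of $\log_2(n/n_i)$ is the entropy of the partition of $[n]$ into maximal dyadic intervals. Each of these is longer than all later ones together, so the index of the one containing a uniform point has mean at most $2$. Gibbs' inequality against the distribution $(2^{-j})_{j\ge1}$ bounds the entropy by $2$. Thus $\Sigma\ge n(h_n-2)$. ∎

## Appendix C: Lower Bounds

### C.1 Proof of Prop. 2

Take a reduction of ratio $\rho$ and a single instance. Define vectors $\chi_0,\chi_1,\chi_2,\dots$ supported on $[n]$ as follows.

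- $\chi_0$ is the indicator of $[n]$.
- $\chi_1$ is constant on each maximal dyadic interval of $[n]$, and strictly decreases from one to the next.
- The remaining vectors are the $\chi_I$, in order of nonincreasing length.

The *type* of a question $g$ is the first $v$ with $\langle g,\chi_v\rangle\ne0$. The learner answers with the sign of this inner product, or with $+1$ if there is none. This strategy does not depend on the label distribution, so it fixes the joint law of the questions and the output.

Let $G$ be the expectation of $\sum_g\sum_{y\le n}|g(y)|$ over all questions asked. Let $G_v$ be the part due to questions of type $v$.

Fix $I$, with $\chi_v=\chi_I$. For small $\delta>0$ define the label distributions
$$p^\pm=\frac1{z_\delta}\Big(\sum_{u<v}\delta^u\chi_u\pm\delta^v\chi_v\Big),$$
where $z_\delta$ is their common normalizer. For labels $i<j$, the first vector in the list that separates them is larger at $i$. So $p^+$ is nonincreasing. The earlier vectors are constant on $I$, so $p^-$ is a permutation of $p^+$.

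Only finitely many questions can occur. For all small $\delta$, therefore:

- questions of type below $v$ are answered correctly under both $p^+$ and $p^-$;
- questions of type $v$ are answered correctly under $p^+$;
- all other questions are orthogonal to both distributions.

Thus $R=0$ under $p^+$, and $R\le\delta^vG_v/z_\delta$ under $p^-$.

Fix $a\in\mathcal A$, and let $b_y$ be the expected gain that the output gives to label $y$. Since $R=0$ under $p^+$, we have $\langle b,p^+\rangle=\langle a,p^+\rangle$ for all small $\delta$. Comparing powers of $\delta$ gives $\langle b,\chi_u\rangle=\langle a,\chi_u\rangle$ for all $u\le v$. The regret under $p^-$ is therefore
$$\langle a,p^+\rangle-\langle b,p^-\rangle=2\delta^v\langle a,\chi_I\rangle/z_\delta .$$

As $\delta\to0$, we have $W\to G/n$. Definition 2 and a supremum over $a$ now give $\tau(I)G/n\le\rho G_v$. If $G>0$, summing over $I$ proves the claim. If $G=0$, then $R=0$ under every $p^-$, so every $\tau(I)$ vanishes. ∎

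### C.2 Lower Bounds in Thms. 2 and 3

For $\mathcal T_K$, let $n$ be the largest power of two not exceeding $K+1$. The midpoint of each $I\subseteq[n]$ is a cutoff, so $\tau(I)=|I|$. Proposition 2 gives $\rho^*\ge\log_2n$.

For a general family, we may assume $\mathsf H\ge9$. Let $n$ attain the maximum in Definition 3, and choose an integer $s$ with $\sqrt{\mathsf H}\le2^s\le2\sqrt{\mathsf H}$.

From each dyadic $I\subseteq[n]$ with $|I|\ge2$, descend to its left half and then repeatedly to right halves. Stop after $s$ steps or at a singleton, and call the result $I'$. This interval ends at the midpoint of $I$. Pairing positions in the two halves of $I$ gives
$$\tau(I)\ge(|I|-2|I'|)\beta(I')\ge(1-2^{1-s})|I|\beta(I'),$$
where we use that $\beta$ vanishes on singletons.

Write $\beta(I)-\beta(I')$ as a sum of drops $\beta(P)-\beta(P')\ge0$ over the parent–child pairs on the path. Each pair lies on the path of at most one $I$, and then $|I|\le2^s|P'|$. Also,
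$$\sum_{(P,P')}|P'|\big(\beta(P)-\beta(P')\big)\le n,$$
because the drops above any single position sum to at most $1$. Hence $\sum_I|I|\beta(I')\ge n(\mathsf H-2^s)$. Proposition 2 yields
$$\rho^*\ge(1-2^{1-s})(\mathsf H-2^s)\ge\mathsf H-2\mathsf H/2^s-2^s\ge\mathsf H-3\sqrt{\mathsf H}.\qquad∎$$

## Appendix D: Certificates

We use two elementary facts. First, if $z$ has zero sum and is supported on $I$, then for any vector $a$,
$$|\langle a,z\rangle|\le\tfrac12\|z\|_1\,\big(\max_Ia-\min_Ia\big).\tag{1}$$

Second, sorting commutes with thresholding. So each of $V_w(q)$, $\Delta_k(q)$ and $d(q^{\mathcal P})$ is the integral over $\theta>0$ of its value on the set $\{i:q_i>\theta\}$. Linear inequalities between these quantities need only be checked on sets.

Call the positions in $S$ *members* and the others *holes*. Then $V_w(S)$ is the weight of the pairs in which a hole precedes a member. Moreover,
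$$\Delta_k(S)=\min\big(|[k]\setminus S|,\ |S\setminus[k]|\big)\le d(S)=\Delta_{|S|}(S).$$

### D.1 Proof of Lemma 1

We use two published results.

- There is a comparator network with $D=O(\log n)$ layers that sorts every input [15].
- Nonnegative edge weights are the edge probabilities of a random matching if each vertex has total weight at most $1$, and each odd set $U$ spans weight at most $(|U|-1)/2$ [16].

The second condition holds whenever all vertex totals are at most $2/3$. So there is a random matching that contains each pair $\{i,j\}$ with $w_{ij}>0$ with probability $w_{ij}/|\psi_i-\psi_j|$, and contains no other pair.

Let $T=\lceil3\Psi D\rceil$. First run the sorting network with gate weights $\Psi/T$, and call the result $q^0$. Then run $T$ freshly drawn matchings with gate weights $|\psi_i-\psi_j|/T$, producing $q^1,\dots,q^T$. Finally draw $t$ uniformly from $\{0,\dots,T-1\}$ and output the ranking at time $t$.

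**Weight.** The network contributes at most $D\Psi\|q\|_1/T\le\|q\|_1/3$. Each matching contributes $\frac1T\sum_{i<j}w_{ij}(q_i+q_j)\le\kappa\|q\|_1/T$ in conditional expectation.

**Regret.** Let $\Phi(q)=\langle\psi,q-q^\downarrow\rangle\ge0$. Let $F$ be the sum of $|q_i-q_j|$ over the wrongly answered gates of the network. A correct gate is nonexpansive in $\ell_1$, and a wrong answer moves its output by $2|q_i-q_j|$. Comparison with the error-free run gives $d(q^0)\le F$. By (1), $\Phi(q^0)\le\Psi F$, which is $T$ times the regret of the network.

Checking both answers shows that a later gate on $i<j$ changes $\Phi$ by exactly
$$-(\psi_j-\psi_i)(q_j-q_i)_++T\cdot(\text{its regret}).$$
Each matching is independent of the past. So, over the layer applied to $q^t$, the first terms sum to $-V_w(q^t)$ in conditional expectation. Telescoping and using $\Phi(q^T)\ge0$ gives $\sum_{t<T}\mathbb E\,V_w(q^t)\le TR$. ∎

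### D.2 Proof of Lemma 2

Extend the positions to $\mathbb Z$, with members at all $i\le0$ and holes at all $i>n$. This does not change $V_w(S)$.

Let $A=\{i\le|S|\}$ and $B=\{i>|S|\}$. Let $I$ be the set of holes in $A$ and $J$ the set of members in $B$, so that $|I|=|J|=t$. Write $[X,Y]$ for the sum of $\phi(j-i)$ over $i\in X$, $j\in Y$ with $i<j$. Put $\sigma=\sum_u\phi(u)$. Then
$$V_w(S)=[I,A\setminus I]+[I,J]+[B\setminus J,J].$$
Using $[I,\mathbb Z]=[\mathbb Z,J]=t\sigma$ and inclusion–exclusion, we obtain
$$V_w(S)=2t\sigma-[A,B]-[I,I]-[J,J]+[A\setminus I,B\setminus J].$$

Since $\phi$ is nonincreasing, $[I,I]$ and $[J,J]$ are largest when $I$ and $J$ are intervals. Counting from the boundary between $A$ and $B$, the $u$-th point of $A\setminus I$ and the $v$-th point of $B\setminus J$ are at distance at most $u+v+2t-1$. Equality holds when $I$ and $J$ are the two intervals adjacent to the boundary.

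That configuration therefore minimizes $V_w(S)$. It has exactly $\min(u,2t-u)_+$ hole-before-member pairs at distance $u$. ∎

### D.3 Upper Bound in Thm. 3

For $t\ge1$, the trapezoid rule for the convex function $1/u$ gives
$$\sum_{u<2t}\frac{\min(u,2t-u)}u=2t\sum_{u=t+1}^{2t}\frac1u\ \ge\ t\ln4-\tfrac12 .\tag{2}$$

Set $\phi(u)=\big(\frac1u+\frac12\mathbf 1[u=1]\big)/\ln4$ for $u<2K$, and $\phi(u)=0$ otherwise. The bound in Lemma 2 is nondecreasing in $t$. With (2), it gives
$$V_w(S)\ge\min(d(S),K)\ge\Delta_k(S)\qquad\text{for all }k\le K.$$

The row sums are at most $2\sum_u\phi(u)\le(\ln 2K+1.08)/\ln2\le\log_2K+2.56$. Lemma 1 applies with $\psi_i=6i$. After averaging over $x$, each top-$k$ regret is at most $R$, and $W\le\log_2K+3$. ∎

### D.4 Proof of Lemma 3

Call the parts of $\mathcal P$ *blocks*, and put $M(S)=\max_k\Delta_k(S)$, where $k$ ranges over block boundaries.

**Claim 1.** $d(S^{\mathcal P})\le M(S)$.

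Let $S$ be nonempty, with $|S|$ in the block $(u,v]$. If $S^{\mathcal P}$ contains $(u,|S|]$, then $d(S^{\mathcal P})$ counts the holes in $[u]$ and equals $\Delta_u(S)$. Otherwise it counts the members after $v$ and equals $\Delta_v(S)$.

**Claim 2.** There is a matrix $w^0$ with row sums at most $40$ such that $V_{w^0}(S)\ge\min(\Delta_k(S),g)/144$ at every interior boundary $k$. Here $g$ is the length of the block ending at $k$.

*Construction.* For each interior boundary, tile both adjacent blocks by cells of lengths $1,1,2,4,\dots$, moving away from the boundary. Continue each tiling outward with the remaining whole blocks as cells. This gives a left chain and a right chain.

Link consecutive cells in each chain. Also link each cell of the left tiling to the cell of the same index in the right tiling. Take the union of these links over all boundaries. A link $(X,Y)$ adds $1/\min(|X|,|Y|)$ to $w^0_{ij}$ and $w^0_{ji}$ for all $i\in X$, $j\in Y$.

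A position lies in at most two tile cells, each with at most three links, and in one block, with at most four links. Linked cells differ in length by a factor of at most $4$. So the row sums are at most $40$.

*Lower bound.* Let $t=\min(\Delta_k(S),g)\ge1$ and $V=V_{w^0}(S)$. Choose the last index of the left tiling at which the cumulative length is at most $t$. The two cells with this index have a common length $z>t/4$.

Let $X_1,X_2,\dots$ be the right chain from this index onward, and put $n_j=|S\cap X_j|$. At least $t$ members follow $k$, so $\sum_jn_j\ge z$. In both chains, every cell from this index onward either has length at least $z$, or is at least as long as all later cells together.

Let $l$ be the first index with $n_l>|X_l|/2$, or the last index if there is none. For $j<l$, at least half of $X_j$ consists of holes, so the link $(X_j,X_{j+1})$ contributes at least $n_{j+1}/2$ to $V$. Hence
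$$n_1+2V\ge n_1+\dots+n_l\ge z/3 .$$
The second inequality is clear if $l$ is the last index or $|X_l|\ge z$. Otherwise the later cells hold fewer than $2n_l$ members, and it follows again.

Exchanging holes and members in the left chain gives $n_1'+2V\ge z/3$, where $n_1'$ counts the holes in the chosen left cell. If $V<z/12$, then $n_1,n_1'>z/6$, and the link between the two chosen cells contributes more than $z/36$. In either case $V\ge z/36\ge t/144$. This proves Claim 2.

**Doubling partition.** Here $\Delta_k\le k\le2g$, so $w=288w^0$ satisfies $V_w\ge M$. Let $\psi^0_i$ count the right endpoints of cells that lie before $i$. It differs by at least $1$ across every link, and its range is $O(\log^2n)$. Apply Lemma 1 with a large constant multiple of $\psi^0$, and use Claim 1.

**Equal partition.** Let $b=n/m$. Let $w^1$ be the matrix of Lemma 2 with $\phi(u)=1/(\max(u,b)\ln4)$ for $u\le n$, and $\phi(u)=0$ otherwise. Its row sums are at most $\log_2m+2$.

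Replacing $1/u$ by $1/\max(u,b)$ lowers the left side of (2) by at most $(b-1)/2$. Hence $V_{w^1}(S)\ge(d(S)-b)_+$. For $w=w^1+144w^0$, we get
$$V_w(S)\ge(M(S)-b)_++\min(M(S),b)=M(S).$$
Lemma 1 applies with a large constant multiple of $\psi^0_i+(1+\ln n)\,i/b$, whose range is $O(m\log n)$. Claim 1 completes the proof. ∎

## Appendix E: Analysis of the Reduction (Upper Bound in Thm. 2)

Fix $x$. At any stage, define the *completion* by sorting the current vector within each interval not yet split. Initially the completion is $q^\downarrow$. Splitting $I$ with error $e_I$ changes it by a zero-sum vector supported on $I$, of $\ell_1$ norm $2e_I$.

Let $e$ be the total error in Steps 1 and 2. By Lemma 3, $\nu\,\mathbb Ee$ is at most the expected regret of these steps. In particular, $\mathbb Ee\le\varepsilon^2R$.

Let $\hat q$ be the completion after Step 2, and put $\delta_Z=\sum_{i\in Z}|\hat q_i-q_i^\downarrow|$. Then $\sum_Z\delta_Z\le2e$. For a slab with $|Z|>1$, let $\theta_Z$ and $\theta_Z^*$ be the averages of $\hat q$ and $q^\downarrow$ on $Z^-$. Step 3 does not change these averages. We have
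$$|\theta_Z-\theta_Z^*|\le\frac{\delta_{Z^-}}{|Z^-|},\qquad |Z|\le2|Z^-|,\qquad \max Z\le\frac{4|Z^-|}{\varepsilon}.\tag{3}$$

Call an interval $I\subseteq Z$ with $|I|>1$ a *node* if Step 3 would visit it when nothing is frozen. For a visited node, let $r_I$ be the regret of its guard. The guard question has mean $\varepsilon^{-1}\beta(I)\big(q(I)-(1+\varepsilon)|I|\theta_Z\big)$.

### E.1 Regret

By (1), simultaneously for all $a\in\mathcal A$, the final vector satisfies
$$\langle a,q^\downarrow-q\rangle\le e+\sum_{\text{split nodes}}\beta(I)e_I+\sum_{\text{frozen nodes}}\beta(I)q(I).$$
By Lemma 3, the expectation of the middle sum is at most the expected regret of the splitters in Step 3.

At a frozen node, $r_I\ge\varepsilon^{-1}\beta(I)\big((1+\varepsilon)|I|\theta_Z-q(I)\big)$. Rearranging and using $\beta\le1$ gives
$$\beta(I)q(I)\le r_I+(1+\varepsilon^{-1})\big(q(I)-|I|\theta_Z\big)_+ .$$
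The frozen nodes are disjoint, and $q_i^\downarrow\le\theta_Z^*$ for $i\in Z$. By (3),
$$\sum_{\text{frozen}}\big(q(I)-|I|\theta_Z\big)_+\le\sum_{|Z|>1}\sum_{i\in Z}(\hat q_i-\theta_Z)_+\le\sum_{|Z|>1}(\delta_Z+2\delta_{Z^-})\le6e .$$
The total coefficient of $e$ is thus $7+6/\varepsilon$, which is at most $\nu$ because $\varepsilon\le\frac18$. Therefore
$$\mathbb E\sup_{a\in\mathcal A}\langle a,q^\downarrow-q\rangle\le R.\tag{4}$$

### E.2 Weight

Put $U=\sum_{\text{nodes}}\beta(I)|I|\theta_Z$. The contributions to $W$ are as follows.

- Steps 1 and 2 contribute at most $\nu(2c_0+\log_2\varepsilon^{-1})=O(\varepsilon^{-3})$.
- The $Z^-$ terms of the guards contribute at most $(1+\varepsilon)\mathbb EU/\varepsilon$.
- The other terms of the guards at frozen nodes contribute at most $1/\varepsilon$.
- Each split node contributes at most a further $(\nu+c_0+\varepsilon^{-1})\beta(I)q(I)$ in conditional expectation.

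At a split node the guard answered $-1$, so $\beta(I)q(I)\le(1+\varepsilon)\beta(I)|I|\theta_Z+\varepsilon r_I$. Altogether,
$$W\le O(\varepsilon^{-3})+(1+O(\varepsilon))\,\nu\,\mathbb EU+O(\varepsilon^{-1})R.\tag{5}$$

It remains to bound $\nu U$. Define
$$\ell_i=\nu+\sum_{\text{dyadic }I\ni i,\ 1\notin I}\beta(I),\qquad H'=\mathsf H+\nu+2 .$$
A node other than a slab has exactly $\nu$ dyadic ancestors up to and including its parent node. Each of them has at least as large a value of $\beta$. A slab has $\beta\le1$. It follows that
$$\nu U\le\sum_{|Z|>1}\theta_Z\sum_{i\in Z}\ell_i .$$

Next, for every $n\le N$,
$$\sum_{i\le n}\ell_i\le H'n.\tag{6}$$
To see this, put $n'=\min(n,C)$. The intervals inside $[n']$ contribute at most $\mathsf Hn'$. Every other contributing interval contains $n'$ and avoids $1$. These intervals have distinct lengths below $n'$, so they contribute at most $2n'$.

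Set $v_i=q_i^\downarrow$ on singleton slabs, and $v_i=\theta_Z^*$ on each larger slab $Z$. This sequence is nonincreasing. In $\sum_iv_i$, the $q^\downarrow$-mass of each slab is counted at most once, with one kind of exception. The last slab of a doubling block with $1/\varepsilon$ slabs is counted at most three times. Such a slab holds at most an $\varepsilon$ fraction of its block's mass. Hence $\sum_iv_i\le1+2\varepsilon$.

Summation by parts with (6) gives $\sum_iv_i\ell_i\le(1+2\varepsilon)H'$. By (3) and (6), replacing $\theta_Z^*$ by $\theta_Z$ adds at most $\sum_Z4H'\delta_{Z^-}/\varepsilon\le8H'e/\varepsilon$. Thus
$$\nu\,\mathbb EU\le(1+2\varepsilon+8\varepsilon R)H'.$$

Substituting into (5) gives $W\le\rho_0+\rho_1R$, with
$$\rho_0=(1+O(\varepsilon))\mathsf H+O(\varepsilon^{-3}),\qquad \rho_1=O(\varepsilon\mathsf H+\varepsilon^{-1}).$$

### E.3 The Ratio

Both (4) and $W\le\rho_0+\rho_1R$ are linear, so they survive averaging over $x$. Since $\mathbb E\,\mathrm{Reg}_a\le\min(R,1)$,
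$$W\cdot\mathbb E\,\mathrm{Reg}_a\le(\rho_0+\rho_1)R .$$
This is the ratio $(1+c\varepsilon)\mathsf H+c\varepsilon^{-3}$. Choosing $\varepsilon$ of order $(1+\mathsf H)^{-1/4}$ gives the upper bound on $\rho^*$.

### E.4 Computation

A label passes through $O(\log^3N)$ layers in Step 1 and $O(\varepsilon^{-1}\log^2N)$ layers in Step 2. In Step 3 it meets at most $\log_2N$ guards and as many splitters, each with $O(2^\nu\log^2N)$ layers. Crossing a layer in either direction takes at most one classifier evaluation.

To predict the label at a position, evaluate the guards of the nodes containing that position, and trace it backward through the layers. To process a training example, trace its label forward.

A label in $Z^-$ also has weight in every active guard of $Z$. To avoid visiting them all, draw one uniform position of $Z$. Emit examples only for the active guards at nodes $I$ containing it, with weights multiplied by $|Z|/|I|$. This leaves every weighted binary risk unchanged in expectation.

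Both tasks therefore take $O(2^{1/\varepsilon^2}\log^3C)$ evaluations. ∎
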